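# Approximating Gaussian Kernels By Fourier Series With Two Taylor Estimates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wahls, Koivunen, Poor and Verhaegen have shown that one finite grid of frequencies suffices to approximate, to any given accuracy, all Gaussian kernels whose bandwidths lie in a compact set. Their argument rests on an imported error analysis of the periodized Gaussian. In this paper, the full result is derived in a few lines from the Taylor remainders of the cosine and the exponential. The approximation is given in closed form, and all dimensions and bandwidths are treated at once. No Fourier transform, convolution, density theorem or compactness argument is needed. The proof also provides an explicit error bound. For every nondegenerate range of bandwidths, the resulting size of the grid is asymptotically optimal.**

***Index Terms*—Gaussian Kernels, Fourier Features, Uniform Approximation, Taylor Polynomials, Tensor Train Format**

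## I. Introduction

Kernel methods often estimate an unknown function on $\mathcal X:=[-0.5,0.5]^d$ from samples at nodes $\mathbf x[1],\dots,\mathbf x[N]\in\mathcal X$ by an element of

$$\mathcal G_{\boldsymbol\Sigma}:=\operatorname{span}\left\{\mathrm e^{-\|\mathbf x-\mathbf x[i]\|_{\boldsymbol\Sigma}^2}:i=1,\dots,N\right\},\qquad \|\mathbf t\|_{\boldsymbol\Sigma}^2:=\sum_{i=1}^d\sigma_it_i^2,$$

where $\boldsymbol\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)>\mathbf 0$. This space grows with the data, so it is commonly exchanged for a space of sinusoids. The random frequencies of Rahimi and Recht [1] are drawn for one particular $\boldsymbol\Sigma$. Wahls et al. [2, Proposition 1] showed that a single deterministic grid can serve a whole compact range of weights.

The established route to such results is periodization. The Gaussian is summed over a lattice, its Fourier transform supplies the coefficients, and the aliasing and truncation errors are estimated separately. The proof in [2] quotes the univariate estimates from Kunis, Potts and Steidl [3], makes them uniform in the weight, and carries out a product argument for $d=2$. A multivariate analysis based on Poisson summation has been given by Barnett, Greengard and Rachh [4, Theorem 2]. A second, folklore route combines the Stone–Weierstrass or Fejér theorem with the compactness of the set of weights. It is short only because the density theorem does the approximating. The raised-cosine limit $\cos^n(t\sqrt{2\sigma/n})\to\mathrm e^{-\sigma t^2}$ used by Chaudhury, Sage and Unser [5] is elementary, but its frequencies move with $\sigma$, so it does not provide a common grid.

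In this paper, we replace the exponent $\|\mathbf t\|^2_{\boldsymbol\Sigma}$ by a trigonometric polynomial $q$ of degree one and insert $q$ into the Taylor polynomial of $\mathrm e^{-u}$. The weights then affect only the coefficients, and uniformity needs no separate argument.

The ingredients are known. The function $\mathrm e^{-q}$ is MacKay's periodic kernel [6], whose resemblance to the Gaussian for long periods is folklore. The closest earlier construction is that of Solin and Särkkä [7], who approximate this periodic kernel by a truncated Taylor series in the cosine. See [8] for multivariate periodic kernels. Inserting a squared distance into a polynomial approximation of $\mathrm e^{-u}$ is standard [9, Sec. 1.2], and polynomials in a cosine variable underlie the theory of Fourier extensions [10]. Our contribution is to combine these ideas into a direct proof of [2, Proposition 1], which we have not seen done before.

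Section II contains the complete proof. Section III, on which that proof does not depend, examines the structure and the number of the Fourier coefficients. Section IV concludes.

## II. Uniform Approximation of Gaussian-Kernel Estimators Through Taylor Polynomials

We first recall the approximation spaces of [2]. Single kernels are treated next, followed by their linear combinations.

For $m\in2\mathbb N$ and $p\geqslant1$, let $\mathcal I:=\{-\frac m2,\dots,\frac m2-1\}$ and

$$\mathcal T_{m,p}:=\Big\{f(\mathbf t)=\sum_{\mathbf l\in\mathcal I^d}c_{\mathbf l}\,\mathrm e^{-2\pi\mathrm i\,\mathbf l^T\mathbf t/p}:c_{\mathbf l}\in\mathbb C\Big\}.$$

We write $[\underline\sigma\mathbf I,\bar\sigma\mathbf I]$ for the set of diagonal $d\times d$ matrices with diagonal entries in $[\underline\sigma,\bar\sigma]$.

**Proposition 1** ([2, Proposition 1])**.** *Given $\epsilon>0$ and $0<\underline\sigma\leqslant\bar\sigma$, one can choose $m$ and $p$ so that every $\boldsymbol\Sigma\in[\underline\sigma\mathbf I,\bar\sigma\mathbf I]$ admits an $f_{\boldsymbol\Sigma}\in\mathcal T_{m,p}$ with*

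$$\sup_{\mathbf x,\mathbf y\in\mathcal X}\left|\mathrm e^{-\|\mathbf x-\mathbf y\|_{\boldsymbol\Sigma}^2}-f_{\boldsymbol\Sigma}(\mathbf x-\mathbf y)\right|\leqslant\epsilon.\tag{1}$$

*Proof:* Put $n:=m/2$, $\omega:=2\pi/p$ and $\tau:=d\bar\sigma$, and define

$$q(\mathbf t):=\frac{2}{\omega^2}\sum_{i=1}^d\sigma_i\,(1-\cos\omega t_i),\qquad f_{\boldsymbol\Sigma}:=\sum_{k=0}^{n-1}\frac{(-q)^k}{k!}.\tag{2}$$

The Fourier indices of $q$ lie in $\{-1,0,1\}^d$, so those of $q^k$ lie in $\{-k,\dots,k\}^d$. Hence $f_{\boldsymbol\Sigma}\in\mathcal T_{m,p}$.

Let $\mathbf t:=\mathbf x-\mathbf y\in[-1,1]^d$. The Taylor estimate $0\leqslant u^2-2(1-\cos u)\leqslant u^4/12$, taken at $u=\omega t_i$, multiplied by $\sigma_i/\omega^2$ and summed over $i$, gives

$$0\leqslant\|\mathbf t\|^2_{\boldsymbol\Sigma}-q(\mathbf t)\leqslant\frac{\omega^2\tau}{12}=\frac{\pi^2\tau}{3p^2}.\tag{3}$$

In particular, $0\leqslant q(\mathbf t)\leqslant\|\mathbf t\|_{\boldsymbol\Sigma}^2\leqslant\tau$. All derivatives of $\mathrm e^{-u}$ have modulus at most one on $[0,\infty)$. The mean value theorem and Lagrange's form of the Taylor remainder therefore yield

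$$\left|\mathrm e^{-\|\mathbf t\|^2_{\boldsymbol\Sigma}}-f_{\boldsymbol\Sigma}(\mathbf t)\right|\leqslant\left|\mathrm e^{-\|\mathbf t\|^2_{\boldsymbol\Sigma}}-\mathrm e^{-q(\mathbf t)}\right|+\left|\mathrm e^{-q(\mathbf t)}-f_{\boldsymbol\Sigma}(\mathbf t)\right|\leqslant\frac{\pi^2\tau}{3p^2}+\frac{\tau^n}{n!}.\tag{4}$$

The right-hand side does not depend on $\boldsymbol\Sigma$ or $\mathbf t$, and it is at most $\epsilon$ once $p$ and $n$ are large. ■

The extension to estimators is obtained as in [2].

**Corollary 2** ([2, Corollary 2])**.** *Given $\epsilon>0$ and a compact set $\mathcal E$ of positive-definite diagonal matrices, one can choose $m$ and $p$ so that every function*

$$g(\mathbf x)=\sum_{j=1}^M\beta_j\sum_{i=1}^N\alpha_{i,j}\,\mathrm e^{-\|\mathbf x-\mathbf x[i]\|^2_{\boldsymbol\Sigma_j}},\qquad\alpha_{i,j},\beta_j\in\mathbb R,\ \boldsymbol\Sigma_j\in\mathcal E,$$

*admits an $f\in\mathcal T_{m,p}$ with*

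$$\sup_{\mathbf x\in\mathcal X}|g(\mathbf x)-f(\mathbf x)|\leqslant\epsilon\sum_{j=1}^M\sum_{i=1}^N|\alpha_{i,j}||\beta_j|.$$

*Proof:* The set $\mathcal E$ lies in some $[\underline\sigma\mathbf I,\bar\sigma\mathbf I]$ with $\underline\sigma>0$. Apply Proposition 1 and put $f(\mathbf x):=\sum_{i,j}\beta_j\alpha_{i,j}f_{\boldsymbol\Sigma_j}(\mathbf x-\mathbf x[i])$. A translation only multiplies each Fourier coefficient by a constant, so $f\in\mathcal T_{m,p}$. Applying (1) to each term gives the bound. ■

*Remark 3.* The proof of Proposition 1 replaces Lemmas 9 and 10 of [2], the analysis in [3] behind them, the rescaling of $\mathcal X$ and the product argument. It thereby also avoids a slip in the last line of that argument. The inequality $|e_1|+|e_1e_2|+|e_2|\leqslant(|e_1|+|e_2|)^2$ used there fails for small nonzero errors, although a smaller univariate tolerance repairs the proof. A self-contained version of the usual density argument is longer than the one above as well. It requires a periodic extension, a summation kernel, a proof that this kernel concentrates, and a convolution estimate that is uniform in $\boldsymbol\Sigma$.

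## III. Controlling The Fourier Coefficients

Proposition 1 places no condition on the coefficient tensor $[c_{\mathbf l}]$ or on the size of $m$. Both matter for learning with tensor trains. In this section, we show that the method of Section II can control either one.

### A. Nonnegative Coefficient Tensors Of Rank One

The coefficients of (2) can be large and of either sign, whereas those constructed in [2] are positive and form a tensor of rank one. Nonnegativity and rank one are recovered by moving the center of the Taylor expansion, which gives the truncation of [7], and by multiplying over the coordinates.

**Proposition 4.** *The parameters and functions in Proposition 1 can be chosen so that each coefficient tensor has rank one and nonnegative entries whose sum is at most one.*

*Proof:* Let $\gamma_i:=2\sigma_i/\omega^2\leqslant\bar\gamma:=2\bar\sigma/\omega^2$, and define

$$g_i(t):=\mathrm e^{-\gamma_i}\sum_{k=0}^{n-1}\frac{(\gamma_i\cos\omega t)^k}{k!},\qquad f_{\boldsymbol\Sigma}(\mathbf t):=\prod_{i=1}^dg_i(t_i).$$

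The Fourier coefficients of $g_i$ are nonnegative and add up to $g_i(0)\leqslant1$. Thus $|g_i|\leqslant1$, and $f_{\boldsymbol\Sigma}\in\mathcal T_{2n,p}$ has a coefficient tensor of the required kind.

The value $g_i(t)$ is the Taylor polynomial of $\mathrm e^{-u}$ about $\gamma_i$, evaluated at $u=\gamma_i(1-\cos\omega t)\in[0,2\gamma_i]$. Its remainder has modulus at most $\bar\gamma^n/n!$. Exchanging the $d$ factors of $\mathrm e^{-q(\mathbf t)}$ for the $g_i(t_i)$ one at a time and using (3), we obtain

$$\left|\mathrm e^{-\|\mathbf t\|^2_{\boldsymbol\Sigma}}-f_{\boldsymbol\Sigma}(\mathbf t)\right|\leqslant\frac{\pi^2\tau}{3p^2}+d\,\frac{\bar\gamma^n}{n!},\qquad\mathbf t\in[-1,1]^d.$$

Choose first $p$ and then $n$ so that each term is at most $\epsilon/2$. ■

### B. The Smallest Number Of Indices Per Dimension

We now return to the functions (2). Fix $d$, $\underline\sigma$ and $\bar\sigma$. Let $m_*(\epsilon)$ be the smallest $m$ for which the conclusion of Proposition 1 holds with some $p$ and some choice of the $f_{\boldsymbol\Sigma}$.

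**Proposition 5.** *If $\underline\sigma<\bar\sigma$, then*

$$m_*(\epsilon)=(2+o(1))\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\qquad(\epsilon\to0),\tag{5}$$

*and the functions (2) attain this rate, including the constant.*

*Proof:* The proof is given in the appendix. ■

*Remark 6.* The estimate quoted in [2, Lemma 9] falls below $\epsilon$ only if both $p$ and $m/p$ are at least of order $\sqrt{\log(1/\epsilon)}$. It therefore needs $m$ at least of order $\log(1/\epsilon)$. The smaller $m$ in (5) is paid for with a period $p$ of order $\epsilon^{-1/2}$ and with large coefficients, so we make no claim of numerical stability. For the analogous rate in the approximation of $\mathrm e^{-u}$ by algebraic polynomials, see [9, Theorem 1.2].

## IV. Conclusion

One explicit formula and two Taylor estimates suffice to approximate a compact family of Gaussian kernels on a common grid of frequencies in any dimension. The resulting grid is asymptotically as small as possible for every nondegenerate range of weights. A shift of the expansion point gives nonnegative coefficient tensors of rank one on a larger grid. The trade-off between the size of the grid and the size of the coefficients is left open.

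## Appendix: Proof of Proposition 5

Let $L:=\log(1/\epsilon)$ and fix $\delta\in(0,1)$.

*Upper bound:* Take $n:=\lceil(1+\delta)L/\log L\rceil$. Since $n!\geqslant(n/\mathrm e)^n$, we have, for small $\epsilon$,

$$\frac{\tau^n}{n!}\leqslant\left(\frac{\mathrm e\tau}{n}\right)^n=\mathrm e^{-(1+\delta+o(1))L}\leqslant\frac\epsilon2.$$

With $p$ large enough, (4) shows that the functions (2) satisfy (1) for $m=2n$.

*Lower bound:* Suppose that the conclusion of Proposition 1 holds for $m$ and $p$. Put $K:=\frac m2+1$, $\Delta:=\bar\sigma-\underline\sigma$ and $h:=\Delta/K$. For $j=0,\dots,K$, let $\varphi_j$ be the even part of $t\mapsto f_{(\underline\sigma+jh)\mathbf I}(t,0,\dots,0)$. Gaussians are even, so (1) implies

$$\left|\mathrm e^{-(\underline\sigma+jh)t^2}-\varphi_j(t)\right|\leqslant\epsilon,\qquad|t|\leqslant1.\tag{6}$$

These $K+1$ functions lie in the span of the $K$ functions $\cos(2\pi lt/p)$, $l=0,\dots,\frac m2$. Hence $\sum_ja_j\varphi_j=0$ for some $a_j\in\mathbb C$ with $\sum_j|a_j|=1$. Substituting $z=\mathrm e^{-ht^2}$ in (6), we find that $P(z):=\sum_{j=0}^Ka_jz^j$ satisfies

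$$|P(z)|\leqslant\epsilon\,\mathrm e^{\underline\sigma},\qquad z\in[\mathrm e^{-h},1].$$

Let $s:=(1-\mathrm e^{-h})/K$ and $z_j:=\mathrm e^{-h}+js$ for $j=0,\dots,K$. By Lagrange interpolation,

$$P(z)=\sum_{j=0}^KP(z_j)\,\frac{\prod_{k\ne j}(z-z_k)}{\prod_{k\ne j}(z_j-z_k)}.$$

The moduli of the coefficients of each numerator add up to at most $2^K$, because $|z_k|\leqslant1$. The $j$th denominator has modulus $s^Kj!\,(K-j)!$. Consequently,

$$1=\sum_{j=0}^K|a_j|\leqslant\epsilon\,\mathrm e^{\underline\sigma}\sum_{j=0}^K\frac{2^K}{s^Kj!\,(K-j)!}=\epsilon\,\mathrm e^{\underline\sigma}\frac{4^K}{s^KK!}\leqslant\epsilon\,\mathrm e^{\underline\sigma}\left(4\mathrm e\Big(1+\frac K\Delta\Big)\right)^K.$$

The last step uses $K!\geqslant(K/\mathrm e)^K$ and $1/(1-\mathrm e^{-h})\leqslant1+1/h$. Taking logarithms gives

$$L\leqslant\underline\sigma+K\log\big(4\mathrm e(1+K/\Delta)\big).$$

The right-hand side increases with $K$ and equals $(1-\delta+o(1))L$ at $K=(1-\delta)L/\log L$. Thus $\frac m2+1>(1-\delta)L/\log L$ for all small $\epsilon$. Since $\delta$ was arbitrary, the two bounds prove (5). ■
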